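# How Unstable Can the PPA-Game Be? Characterizing and Computing Approximate Equilibria Among Content Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Proportional Payoff Allocation Game (PPA-Game) of Xu et al., each content creator selects a topic, and the topic's payoff is divided in proportion to topic-specific weights. Creators who are still learning play a version of this game in which each relies on her own estimates of the payoffs. Neither version need have a pure Nash equilibrium (PNE). We ask how far from equilibrium they can be.

For the game with private estimates, the answer is exactly a factor of two. Whatever the weights and estimates, there is a profile at which no creator can more than double her payoff, and a factor of $2+\epsilon$ is attainable in polynomial time. No factor below two can be guaranteed, and deciding whether such a factor is attainable is NP-hard. When all estimates are correct, the optimal factor lies between $2/\sqrt3$ and $2$. We also show that, with at least four topics, only equal payoffs guarantee an exact PNE for all weights. Long-tailed payoffs never do, although they guarantee a factor close to one.

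## 1 Introduction

Creators on a recommendation platform compete for a limited amount of attention. A creator who expects much more exposure from another topic will move there, and her move changes the exposure of everyone on both topics. A platform therefore wants to know whether its creators can settle down.

The PPA-Game of Xu et al. [1] models this competition. There are $N$ players (creators) and $K$ resources (topics), and the players on a resource divide its payoff in proportion to their weights. Xu et al. prove that a PNE exists in several scenarios, including equal payoffs and payoffs whose ratios are large compared with the number of players and the range of the weights. They also give an example without a PNE. Their learning algorithm leads to a second game, in which every player replaces the true payoffs by private estimates. Its analysis assumes that the estimates are accurate and that the true game has a PNE.

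Without these assumptions, the known results leave room for games in which every profile offers some creator a hundredfold gain. This raises our question:

> *If the weights are arbitrary, and creators may disagree about what the topics are worth, how large an incentive to move can be unavoidable?*

We show that the answer is a factor of two. The upper bound comes from a procedure in which the platform announces a rising lower bound on the total weight at each topic. The lower bound comes from a hierarchy of topics, in which the departure of a dominant creator is magnified from one level to the next.

Our contributions are as follows.

- Every PPA-Game, with or without private estimates, has a 2-approximate PNE. A $(2+\epsilon)$-approximate PNE can be computed in polynomial time.
- With private estimates the factor 2 is optimal, even if each estimate is either correct or twice too large. With correct estimates, no factor below $2/\sqrt3$ can be guaranteed.
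- Below these factors, existence is NP-hard to decide. In particular, deciding whether a PPA-Game has a PNE is NP-complete.
- For $K\ge4$, we identify all payoff vectors that guarantee a PNE. For long-tailed payoffs, we prove a guarantee that is independent of $N$ and of the weights.

Section 2 discusses earlier work. Section 3 defines the games and states the results on equilibria. Section 4 gives the algorithm, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Works

**Proportional Payoff Allocation.** The allocation rule of [1] also appears in the project games of Bilò et al. [2] and the ponds dilemma of Gusev et al. [3], who prove that a PNE exists with two resources. The closest work is that of Siialov et al. [4]. They extend the two-resource theorem and give a four-resource counterexample with positive weights. They also obtain $(1+o(1))$-approximate PNE as $N\to\infty$, provided that the resources are fixed and the weights lie in a fixed interval bounded away from zero. Our upper bounds need none of these conditions. We know of no earlier constant bound for all PPA-Games. The counterexamples in [1, 4] use particular payoff vectors, while ours cover every non-constant vector with $K\ge4$.

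**Approximate Equilibria in Congestion Games.** For weighted congestion games, guarantees are known in terms of the degree of the cost functions [5] or the number of players [6]. Drees et al. [7] study proportional sharing when a strategy may use several resources, and their factors depend on a bound on the demands. Christodoulou et al. [6] turn non-existence examples into hardness results, and our reduction follows that plan.

Private estimates are related to parallel links with player-specific linear latencies [8, 9]. Taking reciprocals of costs turns that model into a special case of ours, so our upper bound applies to it. Our lower bounds use resource-dependent weights.

**Price Adjustment and Rounding.** Our algorithm adjusts prices in one direction only, in the tradition of Kelso and Crawford [10]. Kawase and Iwasaki [11] use deferred acceptance to find approximately stable matchings under packing constraints. Two other ideas influenced the design: the spending cap of Cole and Gkatzelis [12], and the allowance of one extra job per machine in the rounding of Lenstra et al. [13].

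## 3 Approximate Equilibria of the PPA-Game

### 3.1 Background on Game Theory

Let $\mathcal U_j(\pi)\ge0$ be the payoff of player $j$ at a profile $\pi\in[K]^N$. We write $(k,\pi_{-j})$ for the profile obtained when $j$ switches to $k$.

**Definition 3.1 ($\alpha$-PNE).** For $\alpha\ge1$, a profile $\pi$ is an *$\alpha$-PNE* if $\mathcal U_j(k,\pi_{-j})\le\alpha\,\mathcal U_j(\pi)$ for all $j$ and $k$. A 1-PNE is a PNE.

We measure gains multiplicatively because an additive guarantee says little about creators with small audiences.

### 3.2 Game Formulation

Resource $k$ has payoff $\mu_k>0$. Player $j$ has weights $w_{j,k}\ge0$, at least one of which is positive. The *load* of resource $k$ is $W_k(\pi)=\sum_{j:\pi_j=k}w_{j,k}$. If $\pi_j=k$, the *share* of player $j$ is $s_j(\pi)=w_{j,k}/W_k(\pi)$, taken to be zero when $w_{j,k}=0$.

**Definition 3.2 (PPA-Game and Estimated PPA-Game).** In the *PPA-Game*, $\mathcal U_j(\pi)=\mu_{\pi_j}s_j(\pi)$. In an *estimated PPA-Game*,
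$$
\mathcal U_j(\pi)=\hat\mu_{j,\pi_j}\,s_j(\pi)+\gamma_{j,\pi_j},
$$
where the estimates $\hat\mu_{j,k}>0$ and the perturbations $\gamma_{j,k}\ge0$ are arbitrary.

The estimated game is the game $\mathcal G'$ of [1, Section 4.3.2], with no assumption on accuracy. It reduces to the PPA-Game when $\hat\mu_{j,k}=\mu_k$ and $\gamma=0$. Rescaling all payoffs, or all weights on one resource, preserves the set of $\alpha$-PNE. Our examples can therefore be brought to the normalization $\mu_k\le1$, $\max_jw_{j,k}=1$ used in [1].

### 3.3 Analysis on Approximate PNE

#### 3.3.1 The Factor of Two

**Theorem 3.1 (Universal Bound).** *Every estimated PPA-Game, and hence every PPA-Game, has a 2-PNE.*

**Theorem 3.2 (Lower Bounds).**

1. *For every $1\le\alpha<2$, some estimated PPA-Game with $\gamma=0$ and $\hat\mu_{j,k}\in\{\mu_k,2\mu_k\}$ has no $\alpha$-PNE.*
2. *For every $1\le\alpha<2/\sqrt3$, some PPA-Game has no $\alpha$-PNE.*

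*Remark.* The idea behind Theorem 3.2 is the following. Suppose that a departure multiplies the load of a large topic by $\rho<1$. This can attract a creator who dominates a much smaller topic. With suitable weights, her departure multiplies the smaller topic's load by at most about $1-1/(\alpha^2\rho)$. This map has a positive fixed point exactly when $\alpha\ge2$. For $\alpha<2$, the drops become sharper at every level.

To destroy all equilibria, the smallest topics must then influence the largest ones. That step is the only place where the two parts of the theorem differ.

#### 3.3.2 Hardness of Deciding Existence

**Theorem 3.3.** *Fix $1\le\alpha<2$. It is NP-hard to distinguish estimated PPA-Games that have a PNE from those that have no $\alpha$-PNE. For $\alpha<2/\sqrt3$, the same holds for PPA-Games. In particular, deciding whether a PPA-Game has a PNE is NP-complete.*

#### 3.3.3 Guarantees from the Payoffs Alone

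A platform may know the demand for each topic without knowing the creators' weights. We next ask what such knowledge guarantees.

**Theorem 3.4 (Exactly Stable Payoffs).** *Let $K\ge4$ and fix $\mu_1,\dots,\mu_K$. The PPA-Game has a PNE for every $N$ and every weight matrix if and only if $\mu_1=\dots=\mu_K$.*

*Remark.* The "if" direction is the homogeneous resource scenario of [1, Theorem 3.2]. By [1, Theorem 3.1], a PNE also exists if any two payoffs differ by a factor greater than $N_0/\epsilon_0$. Here $N_0$ is the largest number of players with positive weight on one resource, and $\epsilon_0$ is the smallest positive normalized weight. Our counterexamples have $N=K+3$ and $N_0=4$. Hence $N_0/\epsilon_0$ cannot be replaced by any function of $N$ and $K$.

A long tail does give approximate stability for all weights.

**Theorem 3.5 (Long-tailed Payoffs).** *Suppose that $\sum_{l>k}\mu_l\le\tau\mu_k$ for all $k$, where $\tau<1$. Then the PPA-Game has a $1/(1-\tau)$-PNE for every weight matrix. In particular, if $\mu_k\ge c\,\mu_{k+1}$ for all $k<K$ and some $c>2$, it has a $\left(1+\frac1{c-2}\right)$-PNE.*

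## 4 Computing Approximate Equilibria

### 4.1 Algorithm

Normalize the weights to be at most 1, and let $w_{\min}$ be the smallest positive weight. The platform maintains a *floor* $L_k$ for each resource. Player $j$ evaluates resource $k$ by the *quote*
$$
Q_{j,k}=\hat\mu_{j,k}\min\left\{1,\frac{w_{j,k}}{L_k}\right\}+\gamma_{j,k}.
$$

**Algorithm 1 (Rising Floors).** The input includes a parameter $0<\epsilon\le1$.

1. Set $L_k\leftarrow w_{\min}$ for all $k$. Place every player on a resource with her highest quote.
2. While some resource $k$ has $W_k>2L_k$:
   - If some player $j$ on $k$ has $Q_{j,k}<\max_lQ_{j,l}$, move one such player to a resource with her highest quote.
   - Otherwise, set $L_k\leftarrow(1+\epsilon)L_k$.
3. Return the current profile.

*Remark.* Because of the cap at 1, a player whose weight exceeds the floor does not notice it rising. Only players who are lighter than the floor ever leave, so a departure cannot take the load below the floor. The players need not reveal their estimates.

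### 4.2 Theoretical Analysis

**Theorem 4.1.** *In every estimated PPA-Game, Algorithm 1 returns a $2(1+\epsilon)$-PNE after at most $(N+1)K\log_{1+\epsilon}(N/w_{\min})$ iterations.*

## 5 Conclusions

Among creators with private estimates, the worst unavoidable incentive to move is exactly a factor of two. With correct estimates and at least four topics, only equal payoffs guarantee exact stability, while long tails guarantee approximate stability. We leave two questions open, both for correct estimates. The first is the optimal factor, which we have only placed in $[2/\sqrt3,\,2]$. The second is whether three resources always admit a PNE.

## A Omitted Proofs

### A.1 Proof of Theorems 4.1 and 3.1

Floors never decrease, so quotes never increase.

**Lemma A.1.** *If Algorithm 1 moves player $j$ away from resource $k$, then $L_k$ was raised during her stay, and $w_{j,k}<L_k$.*

*Proof.* When she arrived, $Q_{j,k}$ was her highest quote. It no longer is, and her other quotes have not increased. Hence $Q_{j,k}$ has strictly decreased, which implies both claims. ∎

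**Lemma A.2.** *Throughout the algorithm:*

*(a) $W_k\ge L_k$ for every resource $k$ whose floor has been raised;*

*(b) $(1+\epsilon)Q_{j,\pi_j}\ge\max_lQ_{j,l}$ for every player $j$.*

*Proof.* (a) Just before a raise, $W_k>2L_k\ge(1+\epsilon)L_k$. Just before a departure, $W_k>2L_k$, and the departing weight is below $L_k$ by Lemma A.1. Arrivals do not decrease the load.

(b) Player $j$ holds her highest quote when she arrives at a resource, and also just before each raise of that resource's floor. Such a raise divides her quote by at most $1+\epsilon$. Raises elsewhere cannot increase the right-hand side. ∎

*Proof of Theorem 4.1.* By Lemma A.2(a), no floor exceeds $N$. So there are at most $K\log_{1+\epsilon}(N/w_{\min})$ raises. By Lemma A.1, the moves of any one player can be charged to distinct raises. This gives the bound on the number of iterations.

Let $\pi$ be the output. Since $W_k\le2L_k$ for all $k$, we have $\mathcal U_j(\pi)\ge Q_{j,\pi_j}/2$.

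Now let $j$ deviate to $l\ne\pi_j$. We claim that her new share is at most $\min\{1,w_{j,l}/L_l\}$. This is clear if $w_{j,l}=0$. If $L_l$ has been raised, it follows from Lemma A.2(a). In the remaining case $w_{j,l}\ge w_{\min}=L_l$, and the minimum equals 1. Therefore
$$
\mathcal U_j(l,\pi_{-j})\le Q_{j,l}\le(1+\epsilon)Q_{j,\pi_j}\le2(1+\epsilon)\,\mathcal U_j(\pi).\qquad∎
$$

*Proof of Theorem 3.1.* Apply Theorem 4.1 with $\epsilon=1,\frac12,\frac13,\dots$. Some profile is returned infinitely often, and it is a 2-PNE. ∎

### A.2 Proof of Theorem 3.2

We first describe a finite system of constraints with no solution. We then build a game in which every $\alpha$-PNE would give a solution.

**A hierarchy of constraints.** Fix $\beta$ with $\alpha<\beta<2$. Choose $\delta\le1/16$, the reciprocal of an integer, so small that
$$
A:=\beta^2(1+\delta)<4(1-\delta).
$$
Set $\kappa=2\sqrt{(1-\delta)/A}-1>0$ and $d=\lceil1/\kappa\rceil$.

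Let $\Sigma=\{\delta,2\delta,\dots,3\}$. A *node* is a word over $\Sigma$ of length at most $d$. The nodes form a tree $V$ rooted at the empty word. A *time* is a word of length $d+1$, and we number the times $0,\dots,T$ in lexicographic order. The *window* of a node $v$ is the interval of times that have $v$ as a prefix. Define
$$
b_v(t)=\begin{cases}\delta&\text{if $t$ is before the window of $v$},\\ \text{the letter of $t$ that follows the prefix $v$}&\text{if $t$ is in the window of $v$},\\ 3&\text{if $t$ is after the window of $v$.}\end{cases}
$$
Then $b_v(0)=\delta$, and each increment $b_v(t)-b_v(t-1)$ is $0$ or $\delta$.

For a node $v$ with last letter $b$, put
$$
a_v=\frac{1+b-\delta}{\beta(1+\delta)},\qquad \rho_v=\frac{b}{1+b-\delta}\in(0,1).
$$
For the root, put $a_v=1/(\beta(1+\delta))$ and $\rho_v=1$.

A *state* is a pair $(H,S)$ of subsets of $V$. Given a state and a time $t$, define
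$$
\Lambda_v=b_v(t)+\mathbb I[v\in H],\qquad I_v=\frac1{1+b_v(t)},\qquad O_v=\frac{a_v}{\Lambda_{p(v)}}.
$$
Here $p(v)$ is the parent of $v$. The root has a formal parent $*$ with $\Lambda_*=1$. The state is *admissible at time $t$* if the following hold for all $v\in V$.

- **(A1)** If $v\in H$, then $O_v<\beta I_v$ and $v\in S$.
- **(A2)** If $v\notin H$, then $I_v<\beta O_v$.
- **(A3)** If $v\notin H$ and $b_v(t)=\delta$, then $v\notin S$.

**Lemma A.3.** *There is no sequence $(H_t,S_t)_{t=0}^T$ such that each $(H_t,S_t)$ is admissible at time $t$ and $S_0\subseteq\dots\subseteq S_T$.*

*Proof.* Suppose that there is one. Call a node $v$ *primed* if

(i) $v\in H_t$ for some $t$ no later than the first time in its window, and

(ii) $1+b_v(t)<A\rho_v$ for every $t$ in its window with $v\in H_t$.

The root is primed. At time 0 it has $I_v=\beta O_v$, so (A2) gives (i). Whenever it lies in $H_t$, (A1) gives $1+b_v(t)<\beta/a_v=A$, which is (ii).

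Let $u$ be a primed node of length less than $d$. We find a primed child of $u$. Let $t_0$ be the first time in the window of $u$. By (i), (A1) and the nesting of the sets $S_t$, we have $u\in S_{t_0}$. Since $b_u(t_0)=\delta$, (A3) gives $u\in H_{t_0}$.

So there is a last time $t^*$ in the window of $u$ with $u\in H_{t^*}$. Write $b^*=b_u(t^*)$. By (ii),
$$
1+b^*<A\rho_u<4. \tag{1}
$$
Hence $b=b^*+\delta$ belongs to $\Sigma$. Let $v$ be the child of $u$ with last letter $b$. Its window lies inside that of $u$ and begins after $t^*$.

At time $t^*$ we have $b_v(t^*)=\delta$ and $\Lambda_u=1+b-\delta$. Thus $I_v=\beta O_v$, and (A2) gives $v\in H_{t^*}$. This proves (i) for $v$.

Throughout the window of $v$ we have $u\notin H_t$, so $\Lambda_u=b$. If $v\in H_t$ at such a time, (A1) gives $1+b_v(t)<\beta b/a_v=A\rho_v$. This proves (ii), so $v$ is primed.

By (1) and the AM–GM inequality,
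$$
\rho_v=1-\frac{1-\delta}{1+b^*}<1-\frac{1-\delta}{A\rho_u}\le\rho_u-\kappa .
$$
After $d$ such steps from the root, we reach a node with $\rho_v<1-d\kappa\le0$. This is a contradiction. ∎

**Lemma A.4.** *There is a function $f:2^V\to\{0,\dots,T\}$, nondecreasing under inclusion, such that no state $(H,S)$ is admissible at time $f(S)$.*

*Proof.* Let $f(S)$ be the largest $t\le T+1$ for which there are states $(H_i,S_i)$, admissible at the respective times $i=0,\dots,t-1$, with $S_0\subseteq\dots\subseteq S_{t-1}\subseteq S$. The value $t=0$ always qualifies. The function $f$ is nondecreasing, and $f(S)\le T$ by Lemma A.3. If $(H,S)$ were admissible at time $f(S)$, we could append it to a longest sequence, contradicting maximality. ∎

**Signals and relays.** From now on $\gamma=0$. In an $\alpha$-PNE, every player then uses a resource on which her weight is positive. Weights that we do not specify are zero, and estimates are correct unless stated otherwise. An *anchor* is a player with only one positive weight.

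Let $n$ bound the number of players with positive weight on any one resource. Let $\Omega\ge n$ be a large number, chosen after all other parameters.

- A *signal* is a resource whose positive weights are 1 (for its *readers*) or $\Omega$ (for its *writers*). It is *on* if some writer is there, and *off* otherwise. Weights on resources other than signals do not depend on $\Omega$.
- A *relay* is a reader of zero or more signals, called her *homes*. She has positive weight on exactly one further resource, called her *post*. If the post is a signal, she is a writer of it.

**Lemma A.5.** *Suppose that a relay's payoff at any home that is off exceeds $\alpha$ times her largest possible payoff at her post. If $\Omega$ is large enough, then in every $\alpha$-PNE she is at her post if and only if all her homes are on.*

*Proof.* If a home is off, the hypothesis rules out the post. Her payoff at a home that is on is $O(1/\Omega)$. Her payoff at her post has a positive lower bound independent of $\Omega$, because a writer's share is at least $1/n$. So if all her homes are on, she is at her post. ∎

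**Amplifiers.** An *amplifier* connects an input signal of payoff $\nu$ to an output signal of payoff $\theta\nu$. It supplies the only reader of the input and the only writer of the output. We require that, for large $\Omega$ and in every $\alpha$-PNE, the output is on if and only if the input is on.

**Lemma A.6.** *In each part of Theorem 3.2, there is $\theta>1$ such that the permitted class of games contains an amplifier for every $\nu>0$.*

*Proof.* For part 1, take $1<\theta<2/\alpha$. Use one relay whose home is the input and whose post is the output. Her estimate for the input is $2\nu$. Since $2\nu>\alpha\theta\nu$, Lemma A.5 applies.

For part 2, take $1<\theta<2/(\sqrt3\,\alpha)$. Add a resource $M$ with payoff $\sqrt3\,\theta\nu$ and three players:

- an anchor of weight 1 on $M$;
- a relay whose home is the input and whose post is $M$, with weight 1 there;
- a writer of the output, who also has weight 2 on $M$.

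The relay earns at most $\sqrt3\,\theta\nu/2<\nu/\alpha$ on $M$. By Lemma A.5, she is on $M$ exactly when the input is on.

On $M$, the third player earns $(2/\sqrt3)\theta\nu$ without the relay and $(\sqrt3/2)\theta\nu$ with her. On the output she earns between $\theta\nu\,\Omega/(\Omega+n)$ and $\theta\nu$. For large $\Omega$ we have $(2/\sqrt3)\,\Omega/(\Omega+n)>\alpha$. She is then on the output exactly when the relay is on $M$. ∎

*Proof of Theorem 3.2.* Take $f$ from Lemma A.4. The game has the following parts, where $\eta>0$ is fixed below.

1. A resource $R_*$ has payoff $\mu_*=1$ and an anchor of weight 1. For each $v\in V$, a resource $R_v$ has payoff $\mu_v=\eta\mu_{p(v)}/a_v$ and an anchor of weight $\delta$.
2. For each $v\in V$, a *heavy player* has weight 1 on $R_v$ and weight $\eta$ on $R_{p(v)}$.
3. For each $v\in V$, a *sensor* has weight $\eta$ on $R_v$. She is also the only writer of a signal $Z_v$ with payoff $4\eta\mu_v$.
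4. For $1\le i\le T$, a signal $Y_i$ has payoff $(2\eta/n)\min_{v\in V}\mu_v$. For each $S'\subseteq V$ with $f(S')\ge i$, a relay has homes $\{Z_v:v\in S'\}$ and post $Y_i$.
5. For each $i$, a nonempty chain of amplifiers leads from $Y_i$ to a signal $Y_i'$ with payoff at least $2n\max_{v\in V}\mu_v$.
6. For each pair $(v,i)$ with $b_v(i)>b_v(i-1)$, a relay has home $Y_i'$ and post $R_v$, with weight $\delta$ on $R_v$.

We choose the parameters in the following order. The number of players outside the amplifiers is already determined, and we let $n$ be that number plus 3. This bounds the number of positive weights on every resource. Next, choose $\eta$ with
$$
\alpha(1+n\eta/\delta)<\beta. \tag{2}
$$
In particular, $n\eta<\delta$. Then choose the lengths of the chains, and finally $\Omega$.

Suppose that the game has an $\alpha$-PNE. Let $H$ be the set of nodes $v$ whose heavy player is on $R_v$. Let $S$ be the set of nodes $v$ for which $Z_v$ is on, and put $t=f(S)$. We show that $(H,S)$ is admissible at time $t$.

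*(a) Relays.* A reader's share of a signal that is off is at least $1/n$. So each relay in items 4 and 6 earns, at a home that is off, at least twice the entire payoff of her post. Lemma A.5 therefore applies to all of them.

Thus $Y_i$ is on exactly when some $S'\subseteq S$ has $f(S')\ge i$. By monotonicity, this means $i\le t$. The same holds for $Y_i'$ by Lemma A.6. Consequently, the anchor and the relays on $R_v$ have total weight $b_v(t)$.

*(b) Heavy players.* The players of weight $\eta$ add at most $n\eta$ to any load. The remaining load on $R_v$ is $\Lambda_v\ge\delta$, and on $R_*$ it is 1.

If the weights $\eta$ are omitted from the loads, the heavy player of $v$ earns $\mu_vI_v$ by choosing $R_v$. She earns $\eta\mu_{p(v)}/\Lambda_{p(v)}=\mu_vO_v$ by choosing $R_{p(v)}$. Her actual payoffs are smaller than these values by a factor of at most $1+n\eta/\delta$. The equilibrium condition and (2) give $O_v<\beta I_v$ if $v\in H$, and $I_v<\beta O_v$ if $v\notin H$.

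*(c) Sensors.* The sensor of $v$ earns between $2\eta\mu_v$ and $4\eta\mu_v$ on $Z_v$. If $v\in H$, she earns at most $\eta\mu_v$ on $R_v$, so $v\in S$. If $v\notin H$ and $b_v(t)=\delta$, she earns at least $\eta\mu_v/(2\delta)\ge8\eta\mu_v$ on $R_v$, so $v\notin S$.

Hence (A1)–(A3) hold at time $f(S)$, contradicting Lemma A.4. ∎

### A.3 Proof of Theorem 3.3

Fix a game $\mathcal G_0$ with no $\alpha$-PNE from the relevant part of Theorem 3.2. Non-existence is witnessed by finitely many strict inequalities. By slightly perturbing the payoffs $\mu_k$ and the positive weights, while keeping the ratios $\hat\mu_{j,k}/\mu_k$, we may assume that all data are rational.

Given a 3-CNF formula, build the following game. Let $n$ be its number of players, and let $\Omega=Cn^2$, where $C$ is a large constant depending only on $\alpha$ and $\mathcal G_0$.

- Each variable has a resource of payoff 1.
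- Each literal $\ell$ has a signal $F_\ell$ of payoff 1. Its only writer also has weight 1 on the resource of the variable of $\ell$.
- One more signal, the *alarm*, has payoff $1/(2n)$. Each clause has a relay whose homes are the signals of its literals and whose post is the alarm.
- There is a copy of $\mathcal G_0$, scaled so that its largest estimate is $1/(2n^2)$. All its players are also readers of the alarm.

The construction takes polynomial time.

*(a) Satisfiable formulas.* Fix a satisfying assignment. Put the player of each true literal on her variable's resource, and the player of each false literal on her signal. Put all players of $\mathcal G_0$ on the alarm. Assign each clause relay to the signal of one of her true literals, so as to minimize the sum of the squared loads of these signals.

Each literal player earns 1, which is the maximum possible. Each clause relay earns at least $1/n$. By minimality she cannot gain at another home that is off, and she earns less at the alarm or at a home that is on. Each player of $\mathcal G_0$ earns at least $1/(2n^2)$, which she cannot exceed inside $\mathcal G_0$. So this profile is a PNE.

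*(b) Unsatisfiable formulas.* Suppose that there is an $\alpha$-PNE. The two literal players of a variable cannot both be on its resource. Each would earn $1/2$ there, and could earn at least $\Omega/(\Omega+n)>\alpha/2$ on her signal.

For each variable, choose a literal whose signal is on and declare it false. This assignment falsifies some clause, so all homes of that clause's relay are on. She earns at most $1/\Omega$ at a home and at least $1/(2n^2)$ at the alarm. Hence the alarm is on.

A player of $\mathcal G_0$ now earns at most $1/\Omega$ at the alarm. Inside $\mathcal G_0$ she can secure $c_0/n^2$, where $c_0>0$ depends only on $\mathcal G_0$. For large $C$, all these players are therefore inside $\mathcal G_0$. They form an $\alpha$-PNE of $\mathcal G_0$, a contradiction.

Finally, a proposed PNE can be checked in polynomial time, so the existence problem is in NP. ∎

### A.4 Proof of Theorem 3.4

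If all payoffs are equal, a PNE exists by [1, Theorem 3.2]. Otherwise, label the resources so that $\mu_1>\mu_2$ and $\mu_3\le\mu_4$. We keep the pattern of positive weights from [1, Example A.1], and choose values that work for every such payoff vector.

For a small $\xi>0$, let
$$
g=\frac{\mu_3^2}{\mu_3+\sqrt\xi+3\xi/2}<\mu_3\le\mu_4 .
$$
There are four moving players $x,y,p,q$ and three anchors, with the following weights.

| | Resource 1 | Resource 2 | Resource 3 | Resource 4 |
|---|---|---|---|---|
| $x$ | $\mu_2$ | $1$ | $0$ | $0$ |
| $y$ | $0$ | $0$ | $\mu_3$ | $g$ |
| $p$ | $2\xi$ | $0$ | $\xi$ | $0$ |
| $q$ | $0$ | $\xi^2$ | $2\xi$ | $0$ |
| anchor of the resource | $\mu_1-\mu_2-\xi$ | none | $\sqrt\xi$ | $\mu_4-g$ |

Every other resource has only an anchor. For sufficiently small $\xi$, every PNE has the following three properties.

*(a) Player $p$ is on resource 1 if and only if $y$ is on resource 3.* On resource 1, the payoff of $p$ lies strictly between $\xi$ and $2\xi\mu_1/(\mu_1-\mu_2)$. On resource 3, it is less than $\xi$ if $y$ is there. Otherwise it is at least $\mu_3\xi/(\sqrt\xi+3\xi)$, which has order $\sqrt\xi$.

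*(b) Player $x$ is on resource 2 if and only if $p$ is on resource 1.* On resource 2, the payoff of $x$ lies between $\mu_2/(1+\xi^2)$ and $\mu_2$. On resource 1, it is $\mu_2/(1+\xi/\mu_1)$ if $p$ is there, and $\mu_2/(1-\xi/\mu_1)$ otherwise.

*(c) Player $q$ is on resource 3 if and only if $x$ is on resource 2.* On resource 3, the payoff of $q$ lies between $\xi$ and $2\mu_3\sqrt\xi$. On resource 2, it is less than $\mu_2\xi^2$ if $x$ is there, and equals $\mu_2$ otherwise.

Player $y$ always earns $g$ on resource 4. If she is on resource 3, then by (a)–(c) player $q$ is there and $p$ is not. She earns $\mu_3^2/(\mu_3+\sqrt\xi+2\xi)<g$, so she deviates. If she is on resource 4, then $p$ is on resource 3 and $q$ is not. Moving there gives her $\mu_3^2/(\mu_3+\sqrt\xi+\xi)>g$, so she deviates again. Hence there is no PNE. ∎

### A.5 Proof of Theorem 3.5

Each player $j$ holds a number $z_j$, initially 0. We process the resources in the order $k=1,\dots,K$.

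At stage $k$, give each player with $w_{j,k}>0$ the *tolerance* $C_j=\mu_kw_{j,k}/z_j$, which is infinite if $z_j=0$. Scan these players in nonincreasing order of tolerance. Admit $j$ if the weight admitted so far at this stage, together with $w_{j,k}$, is at most $C_j$. Let $L_k$ be the total admitted weight. Move all admitted players to $k$, and set $z_j=\mu_kw_{j,k}/L_k$ for each of them.

The total $L_k$ is at most the tolerance of the last admitted player, and hence of every admitted player. So no $z_j$ decreases. A rejected player has $L_k+w_{j,k}>C_j$. From stage $k$ onward, every player with $w_{j,k}>0$ therefore satisfies
$$
z_j\ge\frac{\mu_kw_{j,k}}{L_k+w_{j,k}}. \tag{3}
$$

Every player is admitted at the first resource on which her weight is positive, so the process ends with a profile $\pi$. Since $W_k(\pi)\le L_k$ for all $k$, the final values satisfy $\mathcal U_j(\pi)\ge z_j$.

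Consider the players who were admitted to $k$ and later left. They end on resources $l>k$, and each earns at least $\mu_kw_{j,k}/L_k$. If $L_k>0$, summing their payoffs gives
$$
\mu_k\,\frac{L_k-W_k(\pi)}{L_k}\le\sum_{l>k}\mu_l\le\tau\mu_k .
$$
Thus $W_k(\pi)\ge(1-\tau)L_k$, which also holds if $L_k=0$. By (3), for $k\ne\pi_j$ with $w_{j,k}>0$,
$$
\mathcal U_j(k,\pi_{-j})=\frac{\mu_kw_{j,k}}{W_k(\pi)+w_{j,k}}\le\frac{z_j}{1-\tau}\le\frac{\mathcal U_j(\pi)}{1-\tau}.
$$
All other deviations pay zero, so $\pi$ is a $1/(1-\tau)$-PNE. For the last claim, take $\tau=1/(c-1)$. ∎
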